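# Recomputed Preconditioning Achieves Linear Convergence in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods store a few vectors and converge sublinearly on convex functions. Cutting-plane methods converge linearly, but they store a matrix. We show that the memory of a few vectors suffices for linear convergence. A deterministic algorithm, Recomputed Preconditioning (RP), minimizes any Lipschitz convex function on the unit ball of $\mathbb R^n$ to accuracy $\epsilon$ with $O(n\log(n/\epsilon))$ bits of memory and $n^{O(\sqrt n)}\log(1/\epsilon)$ oracle calls. For small $\epsilon$, this memory is within an absolute constant of the size of the answer, and the dependence of the call count on $\epsilon$ is optimal. Recursive cutting planes use $(C\log(1/\epsilon))^n$ calls at this memory. RP tolerates inexact oracles. Its zeroth-order version is monotone and converges linearly on every smooth convex function with a minimizer.

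**Keywords:** Convex Optimization, Oracle Complexity, Memory Constraints

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is convex and is accessed through an oracle. Peng, Liu and Wang [1] fix a smooth $f$ and let the iteration count $k$ grow. They show that their Nesterov–Spokoiny Acceleration (NSA) is monotone and has error $o(1/k^2)$. They also give a zeroth-order version, motivated by the need to save memory.

Their result raises a question. On a fixed function on $\mathbb R^n$, how far beyond $1/k^2$ can a method go if, like NSA, it stores only a constant number of vectors? We show that it can converge linearly, without strong convexity or any growth condition.

### 1.1 Accelerated and Zeroth-order Methods

Nesterov [2] obtained the rate $O(1/k^2)$, and Attouch and Peypouquet [3] sharpened it to $o(1/k^2)$. Nesterov and Spokoiny [4] accelerated zeroth-order methods, whose small memory footprint is now used in fine-tuning [5].

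Methods with preset coefficients have little room left. They obey worst-case lower bounds in every fixed dimension [6], and the little-$o$ of the Chambolle–Dossal scheme has no universal rate [7].

### 1.2 Memory-constrained Optimization

Woodworth and Srebro [8] asked how oracle complexity depends on memory. For small $\epsilon$, minimizing a 1-Lipschitz convex function on the unit ball requires $\Omega(n\log(1/\epsilon))$ calls [9] and $\Omega(n\log(1/\epsilon))$ bits [8]. Cutting-plane methods [10] attain the first bound, and the subgradient method attains the second. Superlinear lower bounds in $n$ show that no method attains both [11–14].

The closest work is that of Blanchard, Zhang and Jaillet [15]. They split the variables into $p$ blocks and nest $p$ cutting-plane methods. Each level of nesting multiplies the number of calls by at least $\log(1/\epsilon)$. Optimal memory is reached at $p=n$, with $(C\log(1/\epsilon))^n$ calls, and they leave open whether this dependence on $\epsilon$ is necessary.

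Their algorithm also solves the harder feasibility problem, in which no point of the target set is known. Much stronger lower bounds hold for that problem [16, 17]. Our method uses a known interior point, which the epigraph of a function provides.

### 1.3 Our Contributions

1. For every integer $1\le p\le n$, RP minimizes Lipschitz convex functions with
$$O\big((n+n^2/p^2)\log(n/\epsilon)\big)\text{ bits}\quad\text{and}\quad n^{O(p)}\log(1/\epsilon)\text{ calls}$$
(Theorem 2). The same holds for linear optimization over a convex body with a known interior point (Theorem 1).
2. The choice $p=\lceil\sqrt n\rceil$ gives optimal memory and a linear rate. For convex minimization this answers the question of [15]: the exponent $n$ of $\log(1/\epsilon)$ can be replaced by $1$. It also improves on gradient methods once $\epsilon\le n^{-C\sqrt n}$, where [15] needs $\epsilon\le n^{-Cn}$.
3. For smooth convex $f$, function values alone give a monotone, linearly convergent method with the same memory (Theorem 3).

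| Method | Objective | Memory | Oracle calls | Linear rate? |
|---|---|---|---|---|
| Subgradient method [8] | Lipschitz | $n\ell$ | $\epsilon^{-2}$ | No |
| Accelerated methods [1–3] | Smooth | $O(1)$ vectors | $\epsilon^{-1/2}$ | No |
| Cutting planes [10, 15] | Lipschitz | $n^2\ell$ | $n\ell$ | Yes |
| [15], $p\le n$ | Lipschitz | $n^2\ell/p$ | $(Cn\ell/p)^p$ | If $p=1$ |
| [15], $p=n$ | Lipschitz | $n\ell$ | $(C\ell)^n$ | No |
| **This work**, $p\le\sqrt n$ | Lipschitz | $n^2\ell/p^2$ | $n^{O(p)}\ell$ | Yes |
| **This work**, $p=\lceil\sqrt n\rceil$ | Lipschitz | $n\ell$ | $n^{O(\sqrt n)}\ell$ | Yes |

*Table 1: Guarantees up to absolute constants, with $\ell\approx\log(n/\epsilon)$. Memory is in bits unless stated otherwise.*

Recursion over coordinate blocks, with recomputation in place of storage, comes from [15]. We use it to evaluate a preconditioner, so that no optimization problem is solved inside the recursion. We also borrow several classical tools:

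- Macbeath regions [18], used much as Dikin uses ellipsoids [19];
- the relaxation method [20];
- determinant exchanges from barycentric spanners [21] and rank-revealing factorizations [22, 23];
- iterative refinement [24].

## 2 The Recomputed Preconditioning Algorithm

We use the model of [8, 15]. An algorithm with $M$ bits keeps an $M$-bit state between oracle calls. Each query is a function of the state, and the next state is a function of the state and the answer. As in [15], an oracle is a fixed map, so repeating a query repeats the answer.

Throughout, $n\ge2$, $0<\epsilon\le1/2$, and $1\le p\le n$. Logarithms have base 2, and all implied constants are absolute. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $|\cdot|$ for the maximum norm. The vectors supported on $I$ form $\mathbb R^I$. Put
$$\ell=\lceil\log(n/\epsilon)\rceil,\quad w=\lceil n/p\rceil,\quad A=(100n)^p,\quad r=2^{-27\ell},\quad \eta=2^{-50\ell}.$$
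A number is *short* if it has $O(\ell)$ binary digits on each side of the point. A vector is short if its entries are.

Let $K$ be a compact convex set with $\epsilon\mathbb B\subseteq K\subseteq\mathbb B$. We minimize the last coordinate $t(x)=x_n$ over $K$. At a point $x$, the *separation oracle* does one of the following:

- it accepts $x$, and then $\operatorname{dist}(x,K)\le\eta$;
- it returns a short $g$ with $\|g\|\ge1/2$ and $\langle g,y-x\rangle\le\eta$ for all $y\in K$.

For $c$ in the interior of $K$, let $M(c)=\{v:c\pm v\in K\}\subseteq\mathbb B$ be its Macbeath region. Let $\gamma_c$ be the norm with unit ball $M(c)$. A *preconditioner* for a norm $\gamma$ is a square matrix $Q$ with short entries such that
$$\|\xi\|/A\le\gamma(Q\xi)\le A\|\xi\|\qquad\text{for all }\xi.\tag{1}$$

RP runs a subgradient-type search in the coordinates $x=c+Q\xi$. The procedure $\mathrm{Search}(\mathcal H)$ takes a half-space $\mathcal H$, or $\mathcal H=\mathbb R^n$, and has parameters $\sigma\le\Delta$. It starts at $\xi=0$ and makes $N=\lceil32\Delta^2/\sigma^2\rceil+1$ steps. Each step chooses a direction $q$:

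- If $\xi\notin\mathcal H$, then $q$ is the outer normal of $\mathcal H$.
- Otherwise it queries $c+Q\xi$. If the oracle returns $g$, then $q=Q^\top g$. If the oracle accepts, then $q=Q^\top e_n$.

The next point is $\xi-\frac\sigma4 q/\|q\|$, rounded to a short vector with error at most $\sigma^2/(100\Delta)$. The output is the accepted point with the least $t$, if there is one.

**Algorithm 1: Recomputed Preconditioning (RP).**

Set $c=0$, $\Lambda=17n^2A$, $\sigma=1/(2A)$ and $\Delta=2\Lambda\sqrt n+1$. Repeat for $13n\ell$ rounds, and then output $c$:

1. Update the description of a preconditioner $Q$ for $\gamma_c$.
2. Run Search on each of the $2n$ half-spaces $\{\pm\xi_i\ge\Lambda\}$.
3. If one of them returns $\hat x$ with $t(\hat x)\le t(c)$, keep this point (a *centering round*). Otherwise let $\hat x=\mathrm{Search}(\mathbb R^n)$ (a *descent round*).
4. Round each coordinate of $\hat x-c$ down to a multiple of $2n\eta$, obtaining $u$. Set $c\leftarrow c+u/(2n)$.

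**Theorem 1.** *There is a deterministic algorithm that finds $x\in K$ with $t(x)\le\min_K t+\epsilon$, using $O((n+w^2)\ell)$ bits and $n^{O(p)}\ell$ calls to the separation oracle. When $\ell\ge p\log n$, Algorithm 1 does so.*

The main difficulty is step 1, because $Q$ is too large to store. A *cut oracle* for a norm $\gamma$ is a fixed map on short vectors $u$. It either answers "inside", and then $\gamma(u)\le2$, or it returns a short $g$ with
$$|\langle g,v\rangle|\le\gamma(v)\ \text{ for all }v,\qquad \langle g,u\rangle\ge1/4.\tag{2}$$

**Proposition 1.** *Let $\ell\ge p\log n$. Suppose $O(n\ell)$ norms are presented in succession by cut oracles. Suppose each satisfies $\|v\|\le\gamma(v)\le\|v\|/r$, and consecutive norms are within a known factor $\Gamma=n^{O(p)}$ of each other.*

*Then a description of a preconditioner for the current norm can be maintained with $n^{O(p)}\ell$ calls in total. Any column of the preconditioner can be computed with $n^{O(p)}$ further calls. The memory used is $O((n+w^2)\ell)$ bits.*

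Proposition 1 is proved in Section 3. To deduce Theorem 1 we need three lemmas.

**Lemma 1.** *Let $x\in K$, $\lambda=\gamma_c(x-c)$ and $c'=c+(x-c)/n$. Then*
$$(1-1/n)M(c)\subseteq M(c')\subseteq(1+\lambda)M(c),\qquad \operatorname{vol}M(c')\ge\tfrac14\max\{1,\lambda/n^2\}\operatorname{vol}M(c).$$

*Proof.* Assume $\lambda>0$, and put $d=c'-c$ and $M_1=(1-1/n)M(c)$. The first inclusion follows from $c'+M_1=(1-1/n)(c+M(c))+x/n\subseteq K$. The second follows in the same way from $c-d/\lambda\in K$ and
$$c=\tfrac1{1+\lambda}c'+\tfrac\lambda{1+\lambda}(c-d/\lambda).$$

Let $V$ be the volume of the projection of $M_1$ onto $d^\perp$. The longest chord of $M_1$ parallel to $d$ passes through $0$, so $\operatorname{vol}M_1\le 2n\|d\|V/\lambda$.

Since $n\ge2$, we have $\pm d\in M(c')$. The Steiner symmetral of $M(c')$ along $d$ therefore contains a double cone of volume $2\|d\|V/n$. This gives $\operatorname{vol}M(c')\ge(\lambda/n^2)\operatorname{vol}M_1$. Finally, $(1-1/n)^n\ge1/4$. ∎

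**Lemma 2.** *Suppose $r\mathbb B\subseteq M(c)$. If $\operatorname{dist}(c+u,K)\le r$, then $c+u/2\in K$. Moreover, two separation calls simulate a cut oracle for $\gamma_c$.*

*Proof.* Choose $\|e\|\le r$ with $c+u+e\in K$, and average this point with $c-e\in K$. This proves the first claim.

Now query $c\pm u$. If both are accepted, then $\gamma_c(u)\le2$ by the first claim. Otherwise, after a possible change of sign, we have $g$ with
$$h:=\max_{v\in M(c)}\langle g,v\rangle\le\langle g,u\rangle+\eta.$$
Since $h\ge r/2\ge4\eta$, we get $\langle g,u\rangle\ge3h/4$. Scale $g$ by a power of two so that $\langle g,u\rangle\in(1/4,1/2]$. Then (2) holds. ∎

**Lemma 3.** *Suppose $\eta\le\sigma/(8\|Q^{-1}\|)$. Suppose $\{\xi\in\mathcal H:c+Q\xi\in K\}$ contains $\bar\xi+\sigma\mathbb B$, where $\|\bar\xi\|+\sigma\le\Delta$. Then $\mathrm{Search}(\mathcal H)$ returns $\hat x$ with $t(\hat x)\le t(c+Q\bar\xi)$.*

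*Proof.* Suppose not, and let $\xi^\circ=\bar\xi-\frac\sigma2Q^\top e_n/\|Q^\top e_n\|$. At every step,
$$\langle q,\xi-\xi^\circ\rangle\ge\sigma\|q\|/4.$$
For an accepted point, this holds because $\langle q,\xi-\bar\xi\rangle>0$. In the other two cases, apply the separating inequality to the ball $\xi^\circ+\frac\sigma2\mathbb B$. The oracle's error is harmless because $\eta\le\sigma\|Q^\top g\|/4$.

Hence $\|\xi-\xi^\circ\|^2$, initially at most $\Delta^2$, falls by at least $\sigma^2/16$ before rounding and by at least $\sigma^2/32$ after rounding. This cannot happen $N$ times. ∎

*Proof of Theorem 1.* Let $x^*$ minimize $t$ on $K$.

First suppose $\ell<p\log n$. Apply Lemma 3 with $c=0$, $Q=\mathrm{Id}$, $\bar\xi=(1-\epsilon/2)x^*$, $\sigma=\epsilon^2/2$ and $\Delta=2$. This takes $O(\epsilon^{-4})\le n^{O(p)}$ calls and $O(n\ell)$ bits. Since $\epsilon\mathbb B\subseteq K$, the point $(1-\epsilon/4)\hat x$ lies in $K$, and it is $\epsilon$-optimal.

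Now let $\ell\ge p\log n$, so that $A\le2^{8\ell}$. We show by induction that after $k\le13n\ell$ rounds,
$$M(c)\supseteq2^{-\ell}(1-1/n)^k\,\mathbb B\supseteq r\mathbb B.\tag{3}$$
Given (3), inequality (1) yields $\|Q^{-1}\|\le A/r$. The condition on $\eta$ in Lemma 3 then holds.

The set $X=\{\xi:c+Q\xi\in K\}$ contains $\mathbb B/A$ and $\xi^*=Q^{-1}(x^*-c)$. So it contains $s\xi^*+\sigma\mathbb B$ for $0\le s\le1/2$. If $|\xi^*|>4\Lambda$, Lemma 3 with $\bar\xi=2\Lambda\xi^*/|\xi^*|$ shows that the round is a centering round. In a descent round we therefore have $|\xi^*|\le4\Lambda$, and Lemma 3 with $\bar\xi=\xi^*/2$ gives
$$t(\hat x)\le t(c)-\delta/2,\qquad\text{where }\delta=t(c)-t(x^*).$$

In either case $\operatorname{dist}(c+u,K)\le(1+2n^{3/2})\eta\le r$. By Lemma 2, $x=c+u/2\in K$, so step 4 is the move in Lemma 1. This proves (3). Also $\lambda\le AN\sigma+1=n^{O(p)}$, so consecutive norms satisfy the hypothesis of Proposition 1.

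The two kinds of round have the following effects.

- A descent round multiplies $\delta$ by at most $1-1/(4n)$, and multiplies $\operatorname{vol}M(c)$ by at least $1/4$.
- A centering round does not increase $\delta$. It has $\lambda\ge(\Lambda/A-1)/2\ge8n^2$, so it at least doubles $\operatorname{vol}M(c)$.

Suppose there are $k_1$ descent rounds and $k_2$ centering rounds. Since $2^{-\ell}\mathbb B\subseteq M(0)$ and $M(c)\subseteq\mathbb B$, we have $k_2\le2k_1+n\ell$. Thus $k_1\ge4n\ell$, and at the end $\delta\le e^{-\ell}\le\epsilon$.

The center stays in $\eta\mathbb Z^n$. Search stores $O(n)$ short numbers and forms $Q\xi$ and $Q^\top g$ one column at a time. Each round uses $n^{O(p)}$ columns, so Proposition 1 gives both resource bounds. ∎

## 3 The Preconditioner of the RP Algorithm

This section proves Proposition 1. We build $Q$ from $n$ oracle answers, and store only enough to ask the same $n$ questions again.

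The coordinates are divided into blocks of size $w$. A question is stored by its coordinates in one block. Its coordinates in earlier blocks are recomputed from earlier answers. We order the blocks from the thin directions of the unit ball to the thick ones, so that the precisions needed for the blocks add up to $O(\ell)$.

Fix a norm $\gamma$ with cut oracle $\mathrm{Cut}$, and put
$$\theta=2^{-\lceil\ell/p\rceil},\qquad \omega=\frac{\theta}{64n^2},\qquad \beta=\frac{\omega}{A(800n)^p}.$$

### 3.1 What Is Stored

The blocks $I_1,\dots,I_P$ partition $\{1,\dots,n\}$. All but possibly the last have size $w$, so $P\le p$. Let $J_a$ be the complement of $I_1\cup\dots\cup I_{a-1}$.

We define linear maps $\Pi_a$ and procedures $\mathrm{Lift}_a$ that approximate them. Both $\Pi_0$ and $\mathrm{Lift}_0$ are the identity. Write
$$\nu_a(v)=\gamma(\Pi_{a-1}v).$$

*Record $a$* consists of:

- the block $I_a$ and two powers of two, $\rho_a$ and $R_a$;
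- a matrix $D_a$ with $|I_a|$ columns in $\mathbb R^{I_a}$, regarded as a square matrix;
- *probes* $y_{a,i}\in\mathbb R^{I_a}$, for $1\le i\le|I_a|$.

Each probe must produce a cut $g_{a,i}=\mathrm{Cut}(\mathrm{Lift}_{a-1}(y_{a,i}))$. These cuts are not stored. Let $G_a$ have rows $g_{a,i}^\top$, and let $H_a$ be the restriction of $G_a\Pi_{a-1}$ to $\mathbb R^{I_a}$. Let $\tau_a$ be the largest power of two at most $\omega\rho_a/n$. We require:

**(R1)** $\nu_a(e_j)\le1/\rho_a$ for $j\in J_a$, and $|y|\le R_a\nu_a(y)$ for $y\in\mathbb R^{I_a}$.

**(R2)** The probes and the columns of $D_a$ have entries in $\tau_a\mathbb Z$ and have $\nu_a\le49$.

**(R3)** $|H_aD_a\xi-\xi|\le\theta|\xi|$ for all $\xi$.

**(R4)** $\log(1/\rho_a)+\sum_{b\le a}\log(R_b/\rho_b)=O(\ell)$.

By (R3), $H_a$ and $D_a$ are invertible. Define
$$\Pi_av=\Pi_{a-1}\big(v-H_a^{-1}G_a\Pi_{a-1}v\big).\tag{4}$$

**Lemma 4.** *The following hold.*

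(a) *$\Pi_a$ vanishes on $U_a=\mathbb R^{I_1\cup\dots\cup I_a}$, and $\Pi_av-v\in U_a$. In particular, $\nu_a(v)\ge\|v\|$ on $\mathbb R^{J_a}$, and $\rho_a\le\min\{1,R_a\}$.*

(b) *For $y\in\mathbb R^{I_a}$, we have $|D_a^{-1}y|\le2|H_ay|\le2\nu_a(y)$ and $\nu_a(y)\le98n|H_ay|$.*

(c) *$\nu_{a+1}\le100n\,\nu_a$. If $\bar\nu_a(v)=\min_{u\in U_{a-1}}\gamma(v+u)$, then $\bar\nu_a\le\nu_a\le(100n)^{a-1}\bar\nu_a$.*

(d) *All records together occupy $O((n+w^2)\ell)$ bits.*

*Proof.* The first sentence of (a) follows from (4) by induction. So $\Pi_{a-1}v$ agrees with $v$ on $J_a$, which gives $\nu_a(v)\ge\|v\|$ on $\mathbb R^{J_a}$. Applying (R1) to a coordinate vector gives the bounds on $\rho_a$.

By (2), $|G_a\Pi_{a-1}v|\le\nu_a(v)$. For $y=D_a\xi$, (R3) gives $|\xi|\le2|H_ay|$, and (R2) gives $\nu_a(y)\le49n|\xi|$. This proves (b).

Now (4) gives $\nu_{a+1}\le(1+98n)\nu_a$. Together with (a), this proves (c).

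By (R1) and (R2), an entry of $D_a$ or of a probe is a multiple of $\tau_a$ of size at most $49R_a$. Since $\log n\le\ell/p$, it needs $\log(R_a/\rho_a)+O(\ell/p)$ bits. Each record has at most $2w^2$ entries, so (R4) bounds the total by $O(w^2\ell)$. The blocks and the numbers $\rho_a,R_a$ need $O(n\ell)$ bits. ∎

### 3.2 What Is Recomputed

**Algorithm 2: $\mathrm{Lift}_a(v)$, for $v\in\mathbb R^{J_{a+1}}$.**

1. Set $y=0$. Let $T$ be the least integer with $\theta^Tn\max\{1,|v|\}/\rho_a\le\beta$.
2. Repeat $T$ times: replace $y$ by $y-D_aG_a\mathrm{Lift}_{a-1}(v+y)$, rounded to multiples of the largest power of two at most $\beta\rho_a/n$.
3. Return $\mathrm{Lift}_{a-1}(v+y)$.

Each repetition gains $\ell/p$ digits. This is why the number of calls in the next lemma does not depend on $\epsilon$.

**Lemma 5.** *For short $v$, the vector $\mathrm{Lift}_a(v)$ is short and satisfies*
$$\gamma(\mathrm{Lift}_a(v)-\Pi_av)\le\omega/A.$$
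*It can be computed from records $1,\dots,a$ with $n^{O(p)}$ calls to $\mathrm{Cut}$ and $O(n\ell)$ additional bits.*

*Proof.* **Accuracy.** Let $E_a$ be the supremum of the error over all inputs, so $E_0=0$. Put $y^*=-H_a^{-1}G_a\Pi_{a-1}v$, and consider the residual
$$s=G_a\Pi_{a-1}(v+y)=H_a(y-y^*).$$
Initially $|s|\le\nu_a(v)\le n|v|/\rho_a$. By (R1), each rounding error has $\nu_a\le\beta$. By (R3), one repetition therefore gives
$$|s_{\rm new}|\le\theta|s|+2E_{a-1}+\beta.$$
At the end, $|s|\le4E_{a-1}+3\beta$. Since $\Pi_av=\Pi_{a-1}(v+y^*)$, Lemma 4(b) gives
$$E_a\le E_{a-1}+98n(4E_{a-1}+3\beta)\le400n(E_{a-1}+\beta).$$
Hence $E_a\le(800n)^a\beta\le\omega/A$.

**Size of the numbers.** Throughout the loop $|s|\le\nu_a(v)+1$, so $|H_ay|\le2\nu_a(v)+1$. By (R1) and Lemma 4(b),
$$|v+y|\le300n^2(R_a/\rho_a)\max\{1,|v|\}.$$
By (R4), the product of these factors over all levels is $2^{O(\ell)}$. The probes have $|y_{a,i}|\le49$, and each level rounds to a fixed grid of mesh $2^{-O(\ell)}$. Thus all numbers in the recursion are short, uniformly in the level, and $T=O(p)$ in every call.

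**Memory.** The inner product of $g_{a,i}$ and $\mathrm{Lift}_{a-1}(v+y)$ is computed one coordinate at a time. For each $j$:

- Run $\mathrm{Lift}_{a-1}(v+y)$ and keep only its $j$th coordinate.
- Run $\mathrm{Lift}_{a-1}(y_{a,i})$, call $\mathrm{Cut}$, and keep only the $j$th coordinate of the answer.
- Add the product of the two numbers to an accumulator.

The procedures and the oracle are deterministic, so every recomputation gives the same vectors.

All levels share one array of $n$ numbers. A call at level $a$ finds its input in positions $J_{a+1}$, with a marker saying which trailing blocks are to be read as zero. It writes only in positions $I_1\cup\dots\cup I_a$, and leaves its result in the array. To make a recursive call, it copies $y$ or $y_{a,i}$ into positions $I_a$ and passes the appropriate marker.

Each level privately keeps $y$, at most $w$ accumulators, and $O(1)$ further numbers. This makes $O(n+pw)=O(n)$ short numbers in total.

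**Calls.** A call at level $a$ makes $O(Tnw)=O(n^2)$ calls to $\mathrm{Lift}_{a-1}$ and to $\mathrm{Cut}$. The depth is at most $p$. ∎

### 3.3 How a Record Is Built

Suppose records $1,\dots,a-1$ are available, together with a number $\rho_a=2^{-O(\ell)}$ satisfying the first half of (R1). Write $\nu=\nu_a$, and let $[y]$ denote rounding to the grid $\tau_a\mathbb Z^n$. Then $\nu(y-[y])\le\omega$ for $y\in\mathbb R^{J_a}$.

A *lift* means one run of $\mathrm{Lift}_{a-1}$, possibly followed by a call to $\mathrm{Cut}$. A probe that produces a cut $g$ defines a linear functional on $\mathbb R^{J_a}$, which we call its *row*:
$$h(z)=\sum_{j\in J_a}z_j\,\langle g,\mathrm{Lift}_{a-1}(e_j)\rangle.$$
Its coefficients are short and can be computed exactly. By Lemmas 4(a) and 5,
$$|h(z)-\langle g,\Pi_{a-1}z\rangle|\le n\omega\,\nu(z),\qquad\text{and so}\qquad|h(z)|\le2\nu(z).\tag{5}$$

**Lemma 6.** *Given $d\in\mathbb R^{J_a}$, a procedure $\mathrm{Test}(d)$ finds an integer $m\ge0$ with $\nu(d)\le3\cdot2^m$, using $O(m+1)$ lifts. If $m\ge1$, it also finds a probe on the grid, with support inside that of $d$ and with $\nu\le7$, whose row satisfies $h(d)\ge2^{m-4}$.*

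*Proof.* The vector $\mathrm{Lift}_{a-1}([y])$ is within $2\omega$ of $\Pi_{a-1}y$ in the norm $\gamma$. If $\mathrm{Cut}$ answers "inside" there, then $|y|\le\nu(y)\le3$. If it returns $g$, then
$$\nu(y)\ge\langle g,\Pi_{a-1}y\rangle\ge1/4-2\omega.$$

Try $y=2^{-m}d$ for $m=0,1,\dots$, skipping those with $|y|>6$, until the answer is "inside". The last inequality shows that this stops.

If $m\ge1$, then $y=2^{1-m}d$ has $|y|\le\nu(y)\le6$. So it was tried, and it produced a cut. By (5), $h(y)\ge1/4-2\omega-6n\omega\ge1/8$. The required probe is $[y]$. ∎

**Lemma 7.** *Suppose $I_a,\rho_a,R_a$ satisfy (R1). Let $H^0$ be an invertible matrix on $\mathbb R^{I_a}$, described with $O(w^2\ell)$ bits, such that $|H^0y|\le\nu(y)/64$. Suppose the columns of $(H^0)^{-1}$ have $\nu\le\kappa$. Then $D_a$ and probes satisfying (R2) and (R3) can be found with $n^{O(1)}\log\kappa$ lifts and $O((n+w^2)\ell)$ bits.*

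*Proof.* Maintain a matrix $H$, initially $H^0$, and let $d_i$ be the columns of $H^{-1}$. Run $\mathrm{Test}(d_i)$ for each $i$ in turn. When a test returns $m\ge5$, replace the $i$th row of $H$ by the new row and start again. Call this a *row exchange*. It multiplies $|\det H|$ by $h(d_i)\ge2^{m-4}$.

By (5), the entries of $H(H^0)^{-1}$ are at most $2\kappa$ in absolute value. So $\log|\det H|$ grows by at most $n\log(2n\kappa)$ in total. An exchange costs $O(n+m)$ lifts and gains at least $m/5$, which gives the bound on lifts.

At termination, $\nu(d_i)\le48$ for every $i$. The $i$th row takes the value $1$ at $d_i$, whereas a row of $H^0$ is at most $48/64$ there. Hence every row now comes from a probe.

Store these probes, and let $D_a$ have columns $[d_i]$. Then (R2) holds. By (5), every entry of $H_aD_a-\mathrm{Id}$ is at most $\omega+48n\omega\le\theta/n$ in absolute value. This gives (R3).

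During the procedure we keep only the description of $H^0$, the new rows of $H$, their probes, and $O(n)$ further short numbers. The vectors $d_i$ are functions of this state and need not be stored. ∎

The next lemma chooses the block. It ensures that, up to a factor polynomial in $n$, all remaining directions are at least as thick as those in the block.

**Lemma 8.** *With $n^{O(1)}\ell$ lifts and $O((n+w^2)\ell)$ bits, one can find $I_a\subseteq J_a$ of size $\min\{w,|J_a|\}$ and a power of two $R_a\le192n$ such that (R1) holds and*
$$\min_{y\in\mathbb R^{I_a}}\nu(e_j+y)\le768n/R_a\qquad\text{for all }j\in J_a\setminus I_a.\tag{6}$$

*Proof.* Start with any set $I$ of the required size and the functionals $z\mapsto z_i/64$, for $i\in I$. We maintain $I$ and $|I|$ functionals $h_i$ on $\mathbb R^{J_a}$ with $|h_i|\le2\nu$. Each is either an initial functional or the row of a stored probe with at most $w+1$ nonzero entries. Let $H=(h_i(e_j))_{i,\,j\in I}$.

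Perform row exchanges until none is available. Let $S\le48$ be the largest absolute entry of $H^{-1}$. For each $j\in J_a\setminus I$ in turn, put
$$u=(h_i(e_j))_i,\qquad z_j=e_j-H^{-1}u,$$
and run $\mathrm{Test}(Sz_j)$.

Suppose a test returns $m\ge7$ and a row $h$. Border $H$ by the column $j$ and the row $h$, obtaining $\bar H$. Put $s=h(z_j)$, $\phi=H^{-1}u$ and $\psi^\top=h|_IH^{-1}$. Then $sS\ge2^{m-4}$, and
$$\det\bar H=s\det H,\qquad s\bar H^{-1}=\begin{pmatrix}sH^{-1}+\phi\psi^\top&-\phi\\-\psi^\top&1\end{pmatrix}.$$
Up to sign, the entries of the last matrix are the minors of $\bar H$ of order $|I|$, divided by $\det H$.

Let $\mu\ge1$ be their largest absolute value. Then $sS\le\mu+\mu^2\le2\mu^2$, so $\mu\ge2^{(m-5)/2}$. Keep the rows and columns of the largest minor, and start again.

Each exchange of either kind raises $\log|\det H|$ by at least $m/7$ and costs $n^{O(1)}m$ lifts. The determinant starts at $64^{-|I|}$ and never exceeds $(2n/\rho_a)^n$. So the procedure stops after $n^{O(1)}\ell$ lifts.

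At termination $\nu(z_j)\le192/S$ for all $j$. Also $|y|\le nS|Hy|\le2nS\,\nu(y)$ on $\mathbb R^I$. Take $I_a=I$, and let $R_a$ be the power of two in $[2nS,4nS)$. ∎

*Proof of Proposition 1.* **From records to a preconditioner.** Suppose all $P$ records are available, and let $Q_0=[\Pi_0D_1,\dots,\Pi_{P-1}D_P]$. Since $\Pi_P=0$, formula (4) gives, for every $v$,
$$v=\sum_a(\Pi_{a-1}-\Pi_a)v=\sum_a\Pi_{a-1}D_a\xi_a,\qquad \xi_a=(H_aD_a)^{-1}G_a\Pi_{a-1}v.$$
Here $|\xi_a|\le2\nu_a(v)\le2(100n)^{p-1}\gamma(v)$. So $Q_0$ is invertible, and with (R2),
$$2\|\xi\|/A\le\gamma(Q_0\xi)\le49\sqrt n\,\|\xi\|.$$
Let $Q$ have the columns $\mathrm{Lift}_{a-1}(D_ae_i)$. By Lemma 5, $\gamma((Q-Q_0)\xi)\le\|\xi\|/A$. Hence $Q$ satisfies (1), and each column costs $n^{O(p)}$ calls.

**Building from scratch.** Put $\rho_1=r$. At level $a$, apply Lemma 8, and then Lemma 7 with $H^0=\mathrm{Id}/64$ and $\kappa=64/\rho_a$. By (6) and Lemma 4(a,c),
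$$\nu_{a+1}(e_j)\le76800\,n^2/R_a\qquad\text{for }j\in J_{a+1}.$$
We may therefore take $\rho_{a+1}$ to be the largest power of two at most $R_a/(2^{17}n^2)$. The precisions now telescope:
$$\sum_{b\le a}\log\frac{R_b}{\rho_b}\le\log\frac{192n}{r}+p\log(2^{18}n^2)=O(\ell).$$
Since $R_b\ge\rho_b$, we also have $\rho_a\ge r(2^{18}n^2)^{-p}=2^{-O(\ell)}$. Thus (R4) holds at every stage. The whole construction costs $n^{O(p)}\ell$ calls.

**Updating.** Let $\gamma'$ be the next norm, and let $\Gamma_1$ be the least power of two at least $A\Gamma$. Keep the blocks, and rebuild the records in order.

Once the first $a-1$ new records exist, Lemma 4(c) applies to both norms with the same subspace $U_{a-1}$. It gives
$$\nu_a/\Gamma_1\le\nu_a'\le\Gamma_1\nu_a.$$
So (R1) holds with $\rho_a'=\rho_a/\Gamma_1$ and $R_a'=\Gamma_1R_a$. By Lemma 4(b) and (R2), Lemma 7 applies with
$$H^0=D_a^{-1}/(128\Gamma_1),\qquad\kappa=128\cdot49\,\Gamma_1^2.$$
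This uses the old matrix $D_a$ but not the old oracle. Since $\log\kappa=O(p\log n)$, an update costs $n^{O(p)}$ calls, independently of $\ell$. It increases the left side of (R4) by $O(p^2\log n)$.

**The schedule.** Build from scratch once in every $\lceil\ell/(p^2\log n)\rceil$ norms, starting with the first, and update otherwise. There are fewer than $\ell/(p^2\log n)$ consecutive updates, so (R4) always holds.

There are $O(np^2\log n)$ builds from scratch and $O(n\ell)$ updates. Together they cost $n^{O(p)}\ell$ calls. The memory bound follows from Lemmas 4(d), 5, 7 and 8. ∎

## 4 RP for Nonsmooth Objectives with an Inexact Oracle

Let $f$ be convex and 1-Lipschitz on $\mathbb B$, normalized so that $f(0)=0$. A *$\zeta$-accurate oracle* is a fixed map $x\mapsto(\tilde f(x),\tilde g(x))$ on $\mathbb B$. It satisfies $|\tilde f(x)-f(x)|\le\zeta$, and $\tilde g(x)$ is within $\zeta$ of a subgradient of norm at most $1$.

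**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $1\le p\le n$, a deterministic algorithm with an $(\epsilon/n)^C$-accurate oracle finds $x\in\mathbb B$ with $f(x)\le\min_{\mathbb B}f+\epsilon$, using*
$$O\big((n+n^2/p^2)\log(n/\epsilon)\big)\text{ bits}\quad\text{and}\quad n^{O(p)}\log(1/\epsilon)\text{ calls}.$$
*In particular, $O(n\log(n/\epsilon))$ bits and $n^{O(\sqrt n)}\log(1/\epsilon)$ calls suffice.*

*Proof.* Round the oracle's answers by a fixed rule. They are then short and $\zeta$-accurate, with $\zeta=2(\epsilon/n)^C$. The set
$$K'=\{(x,s):\|x\|\le1,\ f(x)\le s\le3\}$$
contains the unit ball about $(0,2)$ and lies in the ball of radius $4$ about that point. At $(x,s)$, use the first applicable rule:

- If $\|x\|>1$, return $(x/\|x\|,0)$, with the first component rounded to within $\zeta$.
- If $s>3$, return $(0,1)$.
- If $s<\tilde f(x)$, return $(\tilde g(x),-1)$.
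- Otherwise accept.

An accepted point is within $\zeta$ of $K'$. The first rule separates with error at most $2\zeta$, and the second is exact. For the third rule, every $(y,s')\in K'$ satisfies
$$\langle\tilde g(x),y-x\rangle-(s'-s)\le f(y)-f(x)+2\zeta-f(y)+\tilde f(x)\le3\zeta.$$

For large $C$, this is a separation oracle for $K=(K'-(0,2))/4$. Apply Theorem 1 in dimension $n+1$ with accuracy $\epsilon/4$. It gives $(x,s)\in K'$ with $f(x)\le s\le\min_{\mathbb B}f+\epsilon$. ∎

## 5 RP with a Zeroth-order Oracle

We return to the setting of [1]. Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Suppose it attains its minimum $f^*$ within distance $R_0$ of $x_0$. The data $L,R_0,x_0,f(x_0)$ are known and serve only to normalize the problem.

**Theorem 3.** *There are a number $B=n^{O(\sqrt n)}$ and a deterministic method, using one value of $f$ per iteration, whose iterates satisfy*
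$$f(x_{k+1})\le f(x_k)\qquad\text{and}\qquad f(x_k)-f^*\le10LR_0^2\,2^{-k/B}$$
*for all $k\ge0$. At iteration $k$ it holds $O(n(k/B+\log n))$ bits.*

Apart from $O(\log n)$ extra digits per coordinate, this is the memory of a constant number of vectors written to the accuracy guaranteed so far.

*Proof.* The function
$$\varphi(u)=\frac{f(x_0+R_0u)-f(x_0)}{2LR_0^2}$$
is 1-Lipschitz on $\mathbb B$, and its gradient is $\frac12$-Lipschitz.

Use the central difference estimator of [1] with step $h$, reading each value to within $h^2$ by a fixed rounding rule. Its error is at most $2\sqrt n\,h$. With $h=(\epsilon/n)^{O(1)}$, this simulates the oracle of Theorem 2 using $2n+1$ values.

Stage $j=1,2,\dots$ applies Theorem 2 with $p=\lceil\sqrt n\rceil$ and $\epsilon_j=2^{-2^j}$. It then reads $\varphi$, to within $\epsilon_j$, at the new candidate and at the current iterate. The candidate becomes the iterate only if its reading is lower by more than $2\epsilon_j$. So the iterates are monotone, and after stage $j$ their error in $\varphi$ is at most $5\epsilon_j$.

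For a suitable $B=n^{O(\sqrt n)}$, stage $j$ can be padded to exactly $2^jB/4$ evaluations. If exactly $j$ stages are complete at iteration $k$, then
$$(2^{j+1}-2)B/4\le k<2^jB.$$
The right inequality gives the rate; for $j=0$, use $f(x_0)-f^*\le LR_0^2/2$. The left inequality gives the memory bound for stage $j+1$. ∎

**Remark 1.** The proof of [1, Theorem 1] uses only that the next iterate is at least as good as the two gradient steps of NSA. The iterate of Theorem 3 can therefore be offered as a third candidate in NSA's selection step. The combined method keeps the guarantees of that theorem and also converges linearly.

## 6 Conclusion

A method with the storage of gradient descent can converge linearly on every Lipschitz convex function. It does so by recomputing its preconditioner from the oracle. In each dimension, the oracle complexity with $O(n\log(n/\epsilon))$ bits is thus of order $\log(1/\epsilon)$, where the constant in the memory bound does not depend on the dimension.

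The factor $n^{O(\sqrt n)}$ is too large for practical use, and we do not claim that it is optimal. Determining the best such factor for a linear rate remains open.
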